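# How Much Learning Error Can a Data-Enabled Gradient Flow Tolerate? The Constant $1+\sqrt2$ and a Transition at Four Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient-flow controller can steer a stable linear plant toward the minimizer of a $\mu$-strongly convex, $\ell$-smooth cost that is learned from sporadic evaluations. The analysis of Cothren, Bianchin and Dall'Anese needs the Lipschitz constant $\epsilon$ of the gradient error to be below $\mu^2/\ell$, and no analysis based on error bounds alone can go past $\mu$. We study the case where the estimates fit the evaluations taken along the trajectory up to a bounded residual, the gaps between evaluations are bounded, and the gain is sufficiently small. Exponential input-to-state stability, with respect to the value and gradient errors at the optimizer, the residual and the disturbance rate, then holds for $\epsilon<(1+\sqrt2)\mu$ and can fail at equality. For quadratic errors it holds for every $\epsilon$. With at most three inputs and any $\epsilon$, the state stays bounded if the disturbance and the errors at the optimizer do. With four or more inputs this is false: we construct a least-squares estimate that predicts every evaluation exactly while a small, vanishing disturbance drives the state to infinity. The error used in this construction exceeds $(1+\sqrt2)\mu$ by an amount exponentially small in the number of inputs.

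**Keywords:** Learning-based control; feedback optimization; gradient flow; lower bounds; Morse–Sard theorem.

## 1. Introduction

In this paper, we ask how inaccurate a learned cost can be before the gradient-flow controller built on it fails. Cothren et al. (2022a) introduced a controller for linear time-invariant plants that estimates the input and output costs from infrequent evaluations and descends the estimate. They give an exponential input-to-state stability (ISS) bound under a smallness condition on the learning error. In terms of the Lipschitz constant $\epsilon$ of the gradient error, their condition requires $\epsilon<\mu^2/\ell$, where $\mu$ and $\ell$ are the strong convexity and smoothness constants of the cost. The curvature of the unknown cost must therefore be known rather well before the loop is closed.

There is a natural barrier at $\epsilon=\mu$, since an error of that size can flatten the cost completely. A learned cost, however, also agrees with the evaluations collected along the trajectory. We show that this fact moves the barrier, and we find how far.

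**Related Works.** For known costs, stability follows from timescale separation (Hauswirth et al., 2021). Cothren et al. (2022b) extend the analysis with learned costs to nonlinear plants and neural networks, assuming that the gradient error grows with a sufficiently small slope. Sontag (2022) studies ISS of perturbed gradient flows. These results treat the error as a generic perturbation, so the barrier at $\mu$ applies to them. Methods that probe the plant (He et al., 2022; Robert and Bianchin, 2026) use a different controller. We assume neither probing nor persistent excitation.

The idea that small prediction errors can replace small parameter errors comes from adaptive control (Hespanha and Morse, 1999). Here the data are values of a function, whereas the controller uses its gradient. That learning in closed loop can settle at a wrong decision is also classical (Lai and Robbins, 1982; see Kaji et al., 2026, for recent results). We are concerned with deterministic thresholds and with divergence.

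Our tools are the extension theorem of Wells (1973) and Le Gruyer (2009), the borderline case of Sard's theorem (Besicovitch and Schoenberg, 1961; Bates, 1993), and a variant of the arc of Whitney (1935). Sard's theorem is a standard tool for perturbed gradient dynamics (Benaïm, 1999), and Ríos-Zertuche (2020) uses a Whitney-type example for the subgradient method. To our knowledge, the closed-loop thresholds below are new.

**Contributions.** Suppose that the estimates fit the evaluations up to a bounded residual, that evaluations arrive with bounded gaps, and that the gain is sufficiently small. Let $m$ be the number of inputs.

*(C1)* We prove exponential ISS for $\epsilon<(1+\sqrt2)\mu$, and show that this constant is optimal for every $m$. For quadratic errors, $\epsilon$ is unrestricted.

*(C2)* For $m\le3$ and any $\epsilon$, we prove that the learning error cannot appreciably increase the true cost. For $m\ge4$, this guarantee holds exactly when $\epsilon\le\mu$.

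*(C3)* For $m\ge4$, we construct a loop that diverges with zero prediction error under a vanishing disturbance.

The table gives the supremum of the ratios $\epsilon/\mu$ for which each property is guaranteed.

| Property | $m\le3$ | $m\ge4$ |
|---|---|---|
| Exponential ISS, bound (3) | $1+\sqrt2$ | $1+\sqrt2$ |
| No appreciable cost increase, bound (4) | $\infty$ | $1$ |
| Bounded state, given bounded disturbance, disturbance rate and errors at the optimizer | $\infty$ | between $1+\sqrt2$ and $1+\sqrt2+c_1e^{-c_2m}$ |

**Organization.** Section 2 sets up the problem. Section 3 states the guarantees, Section 4 gives the examples that limit them, and Section 5 concludes. Proofs are in the appendices. Norms are Euclidean or induced by the Euclidean norm.

## 2. Problem Formulation

The plant is
$$\dot x=Ax+Bu+Ew_t,\qquad y=Cx+Dw_t,\tag{1}$$
with input $u\in\mathbb R^m$ and unknown disturbance $w_t$.

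**Assumption 1.** $A$ is Hurwitz, and $t\mapsto w_t$ is locally absolutely continuous.

Set $G=-CA^{-1}B$ and $H=D-CA^{-1}E$. The steady-state cost is $f_t(u)=\phi(u)+\psi(Gu+Hw_t)$.

**Assumption 2.** The costs $\phi,\psi$ are convex, with $\ell_u$- and $\ell_y$-Lipschitz gradients. For every value of $w_t$, the function $f_t$ is $\mu$-strongly convex.

Put $\ell=\ell_u+\|G\|^2\ell_y$. Let $u_t^*$ minimize $f_t$, and let $x_t^*,y_t^*$ be the corresponding steady state and output. The tracking error and the plant transient are
$$z=(u-u_t^*,\,x-x_t^*),\qquad \xi=x+A^{-1}(Bu+Ew_t).$$
The controller is
$$\dot u=-\eta\big(\nabla\hat\phi_t(u)+G^\top\nabla\hat\psi_t(y)\big).\tag{2}$$
The estimates are piecewise constant and right-continuous in $t$, and need not be convex. Their errors are $q_t^\phi=\hat\phi_t-\phi$ and $q_t^\psi=\hat\psi_t-\psi$.

**Assumption 3.** For all $t$, the gradients of $q_t^\phi$ and $q_t^\psi$ are $\epsilon_u$- and $\epsilon_y$-Lipschitz. We write $\epsilon=\epsilon_u+\|G\|^2\epsilon_y$.

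**Assumption 4.** Every closed time interval of length $T$ contains an evaluation time of each unknown cost. If $s\le t$ is an evaluation time of $\phi$, then $|q_t^\phi(u(s))|\le\delta$. If it is one of $\psi$, then $|q_t^\psi(y(s))|\le\delta$.

We measure the errors at the optimizer by
$$\Delta_t=\sup_{s\le t}\Big(\|\nabla q_s^\phi(u_s^*)\|+\|\nabla q_s^\psi(y_s^*)\|+|q_s^\phi(u_s^*)|^{1/2}+|q_s^\psi(y_s^*)|^{1/2}\Big).$$

**Remark 1 (Relationship with the earlier condition).** The quantities $\epsilon,\epsilon'$ of Cothren et al. (2022a) multiply the parameter errors by constants that their proof uses as Lipschitz constants of the basis Jacobians. With that reading, Assumption 3 holds with our $\epsilon$ equal to theirs. Their threshold $c_0/c_3$ is below $\mu^2/\ell\le\mu$. They need neither Assumption 4 nor the value errors in $\Delta_t$.

**Example 1 (Estimators that fit the data).** Let $\phi=\alpha^\top b$ for a finite basis $b$ with Lipschitz gradients, and let evaluations be exact, with bounded gaps. Minimum-norm least squares returns an orthogonal projection of $\alpha$, so $\|\hat\alpha_t\|\le\|\alpha\|$ and $\delta=0$. For ridge regression with a fixed weight $\varrho>0$, comparing the objective at $\hat\alpha_t$ and at $\alpha$ gives $\|\hat\alpha_t\|\le\|\alpha\|$ and $\delta=\sqrt\varrho\,\|\alpha\|$. If evaluation errors are bounded by $\delta/2$, one can use the least-norm parameter that fits all data within $\delta/2$.

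In each case, and likewise for $\psi$, Assumptions 3 and 4 hold without any recorded data. We make no such claim for ordinary least squares on noisy data.

**Problem 1.** Under Assumptions 1–4, find the values of $\epsilon/\mu$ for which a sufficiently small gain guarantees ISS, and those for which it guarantees a bounded state.

## 3. Gradient-flow Controller with Data-Consistent Learning

In this section, $\kappa$ depends only on the plant matrices, on $\mu,\ell_u,\ell_y,\epsilon_u,\epsilon_y$, and on the parameter $\lambda$ or $\theta$ of the statement.

### 3.1 Exponential stability

**Theorem 1 (Control bound beyond convex estimates).** Let Assumptions 1–4 hold. Set $\chi=\sqrt2-1$ in general, and $\chi=0$ if all $q_t^\phi,q_t^\psi$ are polynomials of degree at most two. Suppose that $0<\lambda<\mu-\chi\epsilon$. There is $\kappa$ such that, if $0<\eta(1+T)\le1/\kappa$, then for all $t\ge0$,
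$$\|z(t)\|\le\kappa\Big(e^{-\lambda\eta t}\|z(0)\|+\Delta_t+\sqrt\delta+\eta^{-1}\operatorname*{ess\,sup}_{s\le t}\|\dot w_s\|\Big).\tag{3}$$

An admissible $\lambda$ exists whenever $\epsilon<(1+\sqrt2)\mu$. For quadratic costs and bases, one exists for every $\epsilon$, even if the initial estimate is concave. The proof uses only the most recent evaluation of each cost.

**Remark 2 (The gain must depend on the error).** Take $\dot x_1=u-x_1$, $\dot x_2=u-x_1-x_2$, $y=x$, $\phi=\hat\phi=0$ and $\psi=\frac12\|y\|^2$. Let
$$q^\psi(y)=-(2+4/\eta)(y_1-2y_2)y_2.$$
Then $(u,x_1,x_2)=e^t(1,\frac12,\frac14)$ solves (1)–(2), and $q^\psi(y(t))\equiv0$. Thus no single gain works for all quadratic errors.

### 3.2 Errors of arbitrary size

Let $F=f_0-\min f_0$.

**Theorem 2 (Bound on the true cost).** Let Assumptions 1–4 hold, and suppose that $m\le3$ or $\epsilon\le\mu$. For every $\theta>0$ there is $\kappa$ such that, if $0<\eta(1+T)\le1/\kappa$, then for all $t\ge0$,
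$$F(u(t))\le(1+\theta)F(u(0))+\theta\Delta_t^2+\kappa^2\Big(\delta+\|\xi(0)\|^2+\sup_{s\le t}\|w_s-w_0\|^2\Big).\tag{4}$$
In particular, the state is bounded whenever $w_t$ and $\Delta_t$ are bounded.

The dimensions of the state and the output are unrestricted. The coefficient of $\Delta_t^2$ can be made arbitrarily small, so a bad estimate may stall the controller but cannot make the cost much worse.

The role of the dimension can be seen informally with a fixed estimate. An error that vanishes along the trajectory has a gradient orthogonal to the motion. The cost can then rise only by creeping through critical points of the estimate. These points lie on the hypersurface where the error vanishes, which has dimension $m-1$. For functions with Lipschitz gradient, Sard's theorem holds in dimension two and fails in dimension three.

## 4. Lower Bounds

All our examples use one family of loops.

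**Example 2 (Benchmark).** In $\mathbb R^m$, let
$$\dot x=-x+u,\qquad y=x+w_t,\qquad\phi(u)=\tfrac14\|u\|^2,\qquad\psi(y)=\tfrac14\|y\|^2,$$
with $\psi$ known. Then $\mu=\ell=1$ and $u_t^*=-w_t/2$.

Let $q$ have an $\epsilon$-Lipschitz gradient and vanish at some $a_0\ne0$. The cost $\phi$ is learned by minimum-norm least squares in the basis $b_1=\phi+q$, $b_2=-q$, starting from one exact recorded evaluation at $a_0$. The model is correctly specified, with $\alpha=(1,1)$.

As long as all reported values agree with $b_1$, the parameter $(1,0)$ has zero residual. The recorded point then forces $\hat\alpha_1=1$, and minimality forces $\hat\alpha_2=0$. The controller is therefore
$$\dot u=-\eta\big(\tfrac12u+\nabla q(u)+\tfrac12(x+w_t)\big).\tag{5}$$
In particular, every solution of the plant and (5) with $q(u(t))\equiv0$ is a trajectory of the learning loop with exact evaluations and $\delta=0$, whatever the evaluation times.

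If the estimate were not required to fit the data, the choice $q=-\frac12\|u\|^2$ in (5) would make every point $u=x$ an equilibrium for $w_t=0$, with $\Delta_t=0$. This is the barrier at $\epsilon=\mu$.

**Theorem 3 (The constant is optimal).** For every $m\ge1$, there is a benchmark with $\epsilon=1+\sqrt2$ that has, for every gain, an equilibrium with $z\ne0$ and $w_t=0$, $\Delta_t=\delta=0$. For every $\epsilon>1+\sqrt2$, there is a benchmark with an unbounded set of such equilibria.

**Theorem 4 (Four or more inputs).** Let $m\ge4$.

**(a)** For every $\epsilon>1$ there are a benchmark and $\theta>0$ such that, for all $\eta,\kappa>0$, some disturbance and some trajectory with exact evaluations and $\delta=0$ violate (4).

**(b)** There is $\epsilon_m\le1+\sqrt2+c_1e^{-c_2m}$, with absolute constants $c_1,c_2>0$, for which the following holds. Given $\epsilon>\epsilon_m$ and $\omega>0$, there is a benchmark with $q(0)=0$ and $\nabla q(0)=0$ such that, for every $\eta>0$, some disturbance and trajectory satisfy
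$$\|w_t\|+\|\dot w_t\|\le\omega,\qquad w_t,\dot w_t\to0,\qquad q(u(t))\equiv0,\qquad\|z(t)\|\to\infty.$$
Under the same disturbance, every initial state in a neighborhood of this one also leads to divergence, for suitable evaluation errors of size at most $\omega$.

Statements about $\dot w_t$ hold outside a null set. Along the first trajectory in (b), every evaluation confirms the estimate, and the errors at the current optimizer tend to zero. The input $\|\nabla b(u_t^*)\|\,\|\alpha-\hat\alpha_t\|$ in the bound of Cothren et al. (2022a) also tends to zero, because $\nabla b(0)=0$. Neither a smaller gain nor more frequent evaluations restore a guarantee.

## 5. Conclusions

With bounded evaluation gaps and a small gain, fitting the data raises the admissible error for exponential ISS to exactly $(1+\sqrt2)\mu$. Boundedness survives errors of any size with three inputs, but not with four.

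Our examples are worst cases, with a tailored basis and disturbance. The constant in Theorem 2 comes from compactness and is not explicit. We have not determined the exact boundedness threshold for a fixed $m\ge4$. The guarantees do not cover unbounded noise or unbounded gaps, such as those of a Poisson clock.

## Appendix A. Proofs of the Main Results

In this appendix, the constants implied by $\lesssim$ and $O(\cdot)$ depend only on the quantities allowed for $\kappa$. Differential relations hold almost everywhere.

### A.1 Change of Variables

Put $v=u-u_t^*$ and $q_t(u)=q_t^\phi(u)+q_t^\psi(Gu+Hw_t)$. The gradient of $q_t$ is $\epsilon$-Lipschitz. Since $x-x_t^*=\xi-A^{-1}Bv$, the norm $\|z\|$ is comparable to $\|v\|+\|\xi\|$. By strong convexity, $u_t^*$ is a Lipschitz function of $w_t$. Equations (1)–(2) give
$$\dot\xi=A\xi+A^{-1}(B\dot u+E\dot w_t),\qquad y=Gu+Hw_t+C\xi,\tag{6}$$
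$$\dot u=-\eta\big(\nabla f_t(u)+\nabla q_t(u)+O(\|\xi\|)\big),\qquad\|\dot u\|\lesssim\eta(\|v\|+\|\xi\|+\Delta_t).\tag{7}$$

### A.2 Proof of Theorem 1

**Lemma 1.** If $\nabla q$ is $\epsilon$-Lipschitz, then for all $a,v$,
$$|v^\top\nabla q(a+v)|\le(\sqrt2-1)\epsilon\|v\|^2+|v^\top\nabla q(a)|+2|q(a+v)-q(a)|.$$
If $q$ has degree at most two, the first term on the right can be omitted.

*Proof.* Let $k(s)=q(a+sv)$, so that $|k''|\le\epsilon\|v\|^2$. Integration by parts gives, for any $c$,
$$(1-c)k'(1)=k(1)-k(0)-ck'(0)+\int_0^1(s-c)k''(s)\,ds.$$
Take $c=1-1/\sqrt2$. Then $\int_0^1|s-c|\,ds=c$ and $c/(1-c)=\sqrt2-1$, which proves the inequality. If $k''$ is constant, take $c=1/2$, for which the integral vanishes. ∎

Fix a horizon $\bar t$ and a number
$$d>\Delta_{\bar t}+\sqrt\delta+\eta^{-1}\operatorname*{ess\,sup}_{s\le\bar t}\|\dot w_s\|.$$
If the right side is infinite, there is nothing to prove. Set $\rho(t)=e^{-\lambda\eta t}\|z(0)\|+d$, so that $\rho(s)\le e^{\lambda\eta(t-s)}\rho(t)$ for $s\le t$.

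Let $M$ be large and let $\eta(1+T)\le1/M$. Implied constants will not depend on $M$. Let $t_1\le\bar t$ be the largest time such that $\|v\|\le M\rho$ on $[0,t_1]$. We work on this interval.

*The plant transient.* Since $\eta M\le1$, equations (6)–(7) give $\dot\xi=A\xi+O(\eta\|\xi\|+\rho)$. For large $M$, a quadratic Lyapunov function for $A$ gives a fixed $\lambda_0\ge2\lambda\eta$ with
$$\|\xi(t)\|\lesssim e^{-\lambda_0t}\|\xi(0)\|+\int_0^te^{-\lambda_0(t-s)}\rho(s)\,ds\lesssim\rho(t).$$
Hence $\|\dot u\|\lesssim\eta M\rho$. Since $\eta MT\le1$, we obtain for $0\le t-s\le T$ that
$$\|u(t)-u(s)\|+\|w_t-w_s\|+\|Gu(t)+Hw_t-y(s)\|\lesssim\rho(t).$$
In particular, $\|v\|\lesssim\rho$ on $[0,\min\{T,t_1\}]$.

*Use of the data.* Let $T\le t\le t_1$. By the last display, the most recent evaluation points lie within $O(\rho)$ of $u(t)$ and of $Gu(t)+Hw_t$, respectively. On the connecting segments, the error gradients are $O(M\rho)$. Assumption 4 thus gives
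$$|q_t(u(t))|\lesssim M\rho(t)^2.$$
Also, $|q_t(u_t^*)|\le\rho^2$ and $\|\nabla q_t(u_t^*)\|\lesssim\rho$.

*Contraction.* Combine Lemma 1 with (7), strong convexity and $\|\dot u_t^*\|\lesssim\eta\rho$. On $[T,t_1]$ this gives
$$\tfrac12\tfrac{d}{dt}\|v\|^2\le-\eta(\mu-\chi\epsilon)\|v\|^2+O(\eta M\rho^2).$$
Because $\lambda<\mu-\chi\epsilon$, integration yields $\|v(t_1)\|^2\lesssim M\rho(t_1)^2$. For large $M$, this is strictly less than $M^2\rho(t_1)^2$. Therefore $t_1=\bar t$, and $\|z(\bar t)\|\lesssim M\rho(\bar t)$. Letting $d$ decrease to its lower bound proves (3). ∎

### A.3 A Sard-type Lemma

The planar part of the next proof is classical (Besicovitch and Schoenberg, 1961; Bates, 1993). We include it for completeness.

**Lemma 2.** Let $m\le3$, and let $F:\mathbb R^m\to\mathbb R$ have an $\ell$-Lipschitz gradient. Let $K$ be compact, with $\nabla F\ne0$ on $K$ and $|F(a)-F(a')|\le L\|a-a'\|^2$ for $a,a'\in K$. Then $F(K)$ has measure zero.

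*Proof.* If $a,a'\in K$ are within distance $r$ of $a_0\in K$, then
$$|\nabla F(a_0)^\top(a-a')|\le(2L+\ell)r\|a-a'\|.$$
For small $r$, orthogonal projection along $\nabla F(a_0)$ therefore shrinks these distances by a factor of at most two. By compactness, it suffices to show that $\Phi(S)$ is null when $S\subset\mathbb R^2$ is compact and $|\Phi(p)-\Phi(p')|\le4L\|p-p'\|^2$ on $S$.

Null subsets of $S$ have null images, as one sees by covering them with discs of small total area.

Now let $p\in S$ be a density point of $S$, and fix $n$. If $p'\in S$ is close enough to $p$, every point of the segment $[p,p']$ is within $\|p-p'\|/n$ of $S$. We can then go from $p$ to $p'$ through $S$ in $n$ steps, each of length at most $3\|p-p'\|/n$. Hence
$$|\Phi(p)-\Phi(p')|\le36L\|p-p'\|^2/n.$$
By Vitali's covering theorem, $S$ is covered up to a null set by disjoint discs of radii $r_i\le1$, on each of which this inequality holds with $p$ the center. So $\Phi(S)$ has measure at most $72L\sum r_i^2/n$. The sum is bounded independently of $n$, and we let $n\to\infty$. ∎

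### A.4 Proof of Theorem 2

*Normalization.* Put $\kappa=h^{-2}$ with $h$ small, and suppose that (4) fails at some time. Let $F(u(\cdot))$ attain its maximum $R^2>0$ up to that time at $t_1$.

Translate $u,x,y,w$ by $u_0^*,x_0^*,y_0^*,w_0$. Then divide these signals by $R$, and all costs and estimates by $R^2$. This preserves the plant, $\eta$, $T$, $\mu$ and the Lipschitz constants. On $[0,t_1]$ we now have
$$F(u)\le1=F(u(t_1)),\qquad F(u(0))\le\frac1{1+\theta},\qquad\Delta_{t_1}\le\theta^{-1/2},$$
and each of $\sqrt\delta$, $\|\xi(0)\|$, $\|w_t\|$, $\eta(1+T)$ is at most $h^2$.

It follows that $\|u\|\lesssim1$. The variable $\xi^0=x+A^{-1}Bu$ satisfies
$$\dot\xi^0=A\xi^0+Ew_t+A^{-1}B\dot u=A\xi^0+O\big(h^2(1+\|\xi^0\|)\big).$$
Thus $\xi^0$ and $\xi$ are $O(h^2)$, and $\|\dot u\|\lesssim\eta$.

*Use of the data.* Let $s\le t\le t_1$ with $t\ge T$. Each unknown cost has an evaluation time in $[0,t]$ within $T$ of $s$. The error gradients are $O(1)$ on the bounded sets involved, so $q_t(u(s))=O(h^2)$.

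Pass to the slow time $\tau=\eta t$, with derivatives denoted by primes, and extend $u$ by $u(0)$ to $\tau<0$. Then $\|u'\|\lesssim1$. For $\tau\ge0$, define $g=-u'-\nabla F(u)$. By (7), $g=\nabla q_t(u)+O(h^2)$. Taylor's inequality for $q_t$ gives, for $0\le\tau\le\eta t_1$ and all $\sigma\le\tau$,
$$|g(\tau)^\top(u(\tau)-u(\sigma))|\le\tfrac\epsilon2\|u(\tau)-u(\sigma)\|^2+O(h^2).\tag{8}$$
For $\tau<\eta T$, this holds simply because $u(\tau)-u(\sigma)=O(h^2)$.

*A Lyapunov function.* Define
$$\bar u(\tau)=\int_0^\infty u(\tau-hr)e^{-r}dr,\qquad p=\bar u'=\frac{u-\bar u}{h},\qquad W=F(\bar u)+\frac h2\|p\|^2.$$
Then $\|p\|\lesssim1$, $W=F(u)+O(h)$ and $W(0)=F(u(0))$. Averaging (8) over $\sigma=\tau-hr$ with weight $e^{-r}$ gives $g^\top p=O(h)$. Since $hp'=u'-p$,
$$W'=(\nabla F(\bar u)-\nabla F(u))^\top p-g^\top p-\|p\|^2\le O(h)-\|p\|^2.\tag{9}$$

Fix a nondegenerate compact interval $I\subset(1/(1+\theta),1)$. For small $h$, the function $W$ reaches each $c\in I$ at a first time $\tau_c>0$, and these times increase with $c$. Moreover, $\|p(\tau_c)\|^2\lesssim h$. Otherwise, by (9) and the continuity of $p$, the function $W$ would be strictly decreasing just before $\tau_c$.

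*Comparison of two levels.* Put $a_c=u(\tau_c)$, so that $F(a_c)=c+O(h)$. For $c'<c$ in $I$ and $\tau\le\tau_c$, we claim that
$$(\nabla F(a_c)+u'(\tau))^\top(a_c-a_{c'})\le\tfrac\epsilon2\|a_c-a_{c'}\|^2+O(h^2+\tau_c-\tau).$$
If $\tau\ge\tau_{c'}$, use (8) with $\sigma=\tau_{c'}$, together with $\|u(\tau)-a_c\|\lesssim\tau_c-\tau$. If $\tau<\tau_{c'}$, use $\|a_c-a_{c'}\|\lesssim\tau_c-\tau$.

Average the claim over $\tau=\tau_c-hr$ with weight $e^{-r}$. The average of $u'$ is $p(\tau_c)=O(\sqrt h)$. Strong convexity gives
$$F(a_c)-F(a_{c'})\le\nabla F(a_c)^\top(a_c-a_{c'})-\tfrac\mu2\|a_c-a_{c'}\|^2.$$
Together, these yield
$$c-c'\le\tfrac{\epsilon-\mu}2\|a_c-a_{c'}\|^2+O(\sqrt h).\tag{10}$$
If $\epsilon\le\mu$, taking the endpoints of $I$ gives a contradiction for small $h$.

*Compactness.* Now let $m\le3$ and $\epsilon>\mu$, and suppose there are counterexamples with $h\to0$. The normalized functions $F$ are $\mu$-strongly convex and $\ell$-smooth, with minimum $F(0)=0$. Along a subsequence, they converge locally uniformly to a function $F$ of the same kind. Along a further subsequence, the bounded points $a_c$ converge for every rational $c\in I$.

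Let $K$ be the closure of the set of these limits. Then $F(K)=I$, and so $\nabla F\ne0$ on $K$. By (10), Lemma 2 applies with $L=(\epsilon-\mu)/2$. Hence $I$ has measure zero, a contradiction.

This proves (4). If $w_t$ and $\Delta_t$ are bounded, then so is $u$, and so is $x$ because $A$ is Hurwitz. ∎

## Appendix B. Construction of the Examples

### B.1 Prescribing False Equilibria

We use the following theorem of Wells (1973), in the form given by Azagra et al. (2018, Theorem 3.4). Let $K\subset\mathbb R^m$ and $\epsilon>0$. Suppose that numbers $v_a$ and vectors $g_a$ satisfy, for all $a,a'\in K$,
$$v_{a'}\le v_a+\tfrac12(g_a+g_{a'})^\top(a'-a)+\tfrac\epsilon4\|a-a'\|^2-\tfrac1{4\epsilon}\|g_a-g_{a'}\|^2.$$
Then some $q:\mathbb R^m\to\mathbb R$ with $\epsilon$-Lipschitz gradient has $q(a)=v_a$ and $\nabla q(a)=g_a$ on $K$.

**Lemma 3.** Suppose that
$$\big|\|a\|^2-\|a'\|^2\big|\le\Lambda\|a-a'\|^2\qquad(a,a'\in K).\tag{11}$$
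Then some $q$ with $(\Lambda+\sqrt{1+\Lambda^2})$-Lipschitz gradient satisfies $q(a)=0$ and $\nabla q(a)=-a$ on $K$.

*Proof.* For $v_a=0$ and $g_a=-a$, Wells's condition is (11) with $\Lambda=(\epsilon-1/\epsilon)/2$. ∎

**Proof of Theorem 3.** Take $q$ from Lemma 3 and $w_t=0$. Every point $u=x=a\in K$ is an equilibrium of the plant and (5), with $q(a)=0$. If $0\in K$, then $\Delta_t=0$.

The set $K=\{0,a_0\}$ satisfies (11) with $\Lambda=1$, which gives $\epsilon=1+\sqrt2$. For $k>1$, the set $\{0\}\cup\{k^ja_0:j\ge0\}$ satisfies (11) with $\Lambda=(k+1)/(k-1)$. This tends to $1$ as $k\to\infty$. ∎

### B.2 Curves of False Equilibria

In this subsection, primes denote values at a second point of a curve.

**Lemma 4.** There are $\beta\in(0,1)$ and a continuous curve $(\vartheta,s):[0,\infty)\to\mathbb R^4\times[0,\infty)$ such that $\|\vartheta\|=1$, $s$ is nondecreasing from $0$ to $\infty$, and
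$$\vartheta^\top\vartheta'\le1-|s-s'|\qquad\text{whenever }|s-s'|\le\beta.$$

*Proof.* We adapt Whitney's construction. The cube $Q=[0,5]^3$ has eight corner cubes of side $2$. Writing $ijk$ for the point $(i,j,k)$, the following list contains one directed edge of each:
$$000\to002,\quad003\to023,\quad033\to053,\quad052\to252,$$
$$352\to552,\quad553\to533,\quad523\to503,\quad502\to500.$$
Join the end of each edge to the start of the next by a unit segment, called a link. The seven links are disjoint. Each meets only the two cubes that it joins, and is perpendicular to a face of each.

For $i=0,\dots,7$, let $S_i$ be a similarity of ratio $2/5$ that maps $Q$ onto the $i$th cube and maps $000\to500$ onto the listed edge.

Consider continuous paths $(X,r):[0,1]\to Q\times[0,1]$ from $(000,0)$ to $(500,1)$, with $r$ nondecreasing. From one such path, form another by running through the eight copies $(S_iX,(i+r)/8)$ and the links between them, on fifteen equal parameter intervals. Keep $r$ constant on each link. This operation is a contraction in the uniform norm. Let $(X,r)$ be its fixed point, and put
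$$\Theta=\sup\big(|r-r'|-\|X-X'\|^2\big)\in[0,1].$$

We bound the expression in the supremum in each possible case.

- If the points lie in disjoint cubes or links, they are at distance at least $1$, so it is at most $0$.
- If they lie on the same link, then $r=r'$, so it is at most $0$.
- If they lie in the same cube, it is at most $\Theta/8$, because $(2/5)^2>1/8$.
- If one lies on a link and the other in an adjacent cube, move the first to the junction. This preserves $r$, does not increase the distance, and leads to the previous case.

Hence $\Theta\le\Theta/8$, and so $|r-r'|\le\|X-X'\|^2$.

Close the path by the segments $500\to(5,0,-1)\to(0,0,-1)\to000$, on which $r=1$. Repeat this loop indefinitely, adding $1$ to $r$ on each lap. Then all pairs of points satisfy
$$\operatorname{dist}(r-r',\mathbb Z)\le\|X-X'\|^2.$$
Indeed, $r$ is an integer on the added segments, and the bottom segment is at distance $1$ from $Q$. When compared with a point of $Q$, a point on a vertical segment can be moved to $000$ or $500$, as above.

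Finally, set $\vartheta=(X,1)/\|(X,1)\|$. This map is bi-Lipschitz on bounded sets, so $1-\vartheta^\top\vartheta'\ge2\beta\|X-X'\|^2$ for some $\beta\in(0,1)$. Take $s=2\beta r$. ∎

**Lemma 5.** Let $m\ge4$.

(a) For every $\Lambda>0$, some continuous path in $\{\|a\|\ge1\}$ satisfies (11), starts at norm $1$, and ends at a larger norm.

(b) Some continuous curve $\gamma$, with norm nondecreasing from $1$ to $\infty$, satisfies (11) with
$$\Lambda_m=\coth\big(\tfrac\beta4\max\{2,\lfloor m/4\rfloor-2\}\big).$$

*Proof.* Let $a=e^s\varpi$ and $a'=e^{s'}\varpi'$, with unit vectors $\varpi,\varpi'$ and $\sigma=|s-s'|>0$. Then
$$\frac{\big|\|a\|^2-\|a'\|^2\big|}{\|a-a'\|^2}=\frac{\sinh\sigma}{\cosh\sigma-\varpi^\top\varpi'}.\tag{12}$$
This ratio is always at most $\coth(\sigma/2)$. It is at most $1$ if $\varpi^\top\varpi'\le e^{-\sigma}$. Pairs of equal norm satisfy (11) trivially. Unused coordinates of $\mathbb R^m$ are set to zero below.

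For (a), take $e^{\nu s}\vartheta$ with $0<\nu\le1$, stopped when $s=\beta$. The ratio is at most $\sinh(\nu\sigma)/\sigma\le2\nu$, and we choose $\nu\le\Lambda/2$.

For (b) with $m<16$, take $\gamma=e^s\vartheta$. The ratio is at most $1$ for $\sigma\le\beta$, and at most $\coth(\beta/2)$ otherwise.

For $m\ge16$, let $n=\lfloor m/4\rfloor$. Let $\zeta(s)\in\mathbb R^n$ move along a quarter circle from the $j$th coordinate vector to the next, with indices modulo $n$, as $s$ crosses $[j\beta/2,(j+1)\beta/2]$. Then $0\le\zeta^\top\zeta'\le1$, and
$$\zeta^\top\zeta'=0\qquad\text{for }\beta\le\sigma\le(n-2)\beta/2.$$
Take $\gamma=e^s\,\zeta(s)\otimes\vartheta\in\mathbb R^{4n}$. The inner product of two directions is $(\zeta^\top\zeta')(\vartheta^\top\vartheta')$, which is at most $e^{-\sigma}$ for all $\sigma\le(n-2)\beta/2$. For larger $\sigma$, the ratio (12) is at most $\coth((n-2)\beta/4)$. ∎

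We set $\epsilon_m=\Lambda_m+\sqrt{1+\Lambda_m^2}$, which is at most $1+\sqrt2+c_1e^{-c_2m}$ for suitable $c_1,c_2>0$.

### B.3 Steering with a Small Disturbance

These curves are too rough to be trajectories. We follow them approximately, while staying exactly in the zero set of $q$. For $0<\omega<1/4$, define
$$\Sigma=\big\{u:\ \|u\|>\tfrac12,\ q(u)=0,\ \|\nabla q(u)+u\|<\omega/\|u\|\big\}.$$
Since $\nabla q\ne0$ on $\Sigma$, this set is locally the graph of a function with Lipschitz gradient.

Suppose two points are joined by a continuous path in a relatively open subset of $\Sigma$. They are then joined in that subset by finitely many arcs, each the image of a segment in a graph chart. Traverse each arc starting and ending at rest. This gives a motion $u(t)$ with Lipschitz velocity. By slowing it down, we can make $\|\dot u\|+\|\ddot u\|$ as small as we wish.

Given such a motion, solve $\dot x=-x+u$ with $x(0)=u(0)$, and set
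$$w_t=-\frac2\eta\dot u-2(\nabla q(u)+u)+(u-x).\tag{13}$$
Substitution shows that (5) holds. The difference $u-x$ is the output of the stable filter $\frac d{dt}(u-x)=-(u-x)+\dot u$. Thus, if $\|\dot u\|+\|\ddot u\|\le\omega\min\{1,\eta\}$, then $w_t$ is Lipschitz and
$$\|w_t\|\le7\omega,\qquad\|\dot w_t\|\le(2\epsilon+6)\omega.\tag{14}$$

**Proof of Theorem 4(a).** Choose $\Lambda>0$ with $\Lambda+\sqrt{1+\Lambda^2}\le\epsilon$. Apply Lemma 3 to the path of Lemma 5(a), and let $a_0$ be its starting point. The path lies in $\Sigma$ for every $\omega$, so we can steer from one end to the other and then rest.

Along this trajectory, $w_0=0$, $\xi(0)=0$ and $\delta=0$. The function $F(u)=\frac12\|u\|^2$ rises by a fixed positive amount. Since $q$ is fixed and $u_t^*=-w_t/2$, the quantity $\Delta_t$ is bounded independently of $\omega$ and $\eta$.

Choose $\theta$ so that $\theta(F(u(0))+\Delta_t^2)$ is less than half the rise. For any $\eta$ and $\kappa$, bound (14) then shows that a sufficiently small $\omega$ violates (4). ∎

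### B.4 Proof of Theorem 4(b)

It suffices to obtain (14), since $\omega$ can be decreased at the outset. Let $K$ consist of the origin and the curve $\gamma$ of Lemma 5(b). Since $\Lambda_m\ge1$, condition (11) still holds. Lemma 3 gives $q$ with an $\epsilon_m$-Lipschitz gradient, $q(0)=0$ and $\nabla q(0)=0$. For $j\ge0$, let $a_j$ be the first point of $\gamma$ of norm $2^j$.

*Stable resting points.* We modify $q$ so that it is affine near each $a_j$. Let $Z_j$ be a closed cylinder centered at $a_j$, with axis along $a_j$, and with radius and half-height $\rho_j\le1/8$.

Take $\rho_j$ small, and consider any function with an $\epsilon$-Lipschitz gradient that has value $0$ and gradient $-a_j$ at $a_j$. It decreases strictly in the axial direction throughout $Z_j$, and it has opposite signs on the two end faces. Its zero set in $Z_j$ is therefore a continuous graph over the whole base. For small $\rho_j$, this graph also lies in the set $\Sigma$ of that function.

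Let $l_j$ be the affine Taylor polynomial of $q$ at $a_j$. For $\nu>0$, choose a smooth $k_j$ with values in $[0,1]$, equal to $0$ near $a_j$ and to $1$ outside the ball of radius $\rho_j/2$ about $a_j$, such that
$$\|\nabla k_j(u)\|\le\frac{\nu}{\|u-a_j\|},\qquad\|\nabla^2k_j(u)\|\le\frac{\nu}{\|u-a_j\|^2}.$$
A sufficiently slowly varying function of $\log\|u-a_j\|$ has these properties.

In $Z_j$, replace $q$ by $l_j+k_j(q-l_j)$. By Taylor's inequality, the new Hessian has norm at most $(1+3\nu)\epsilon_m$ almost everywhere. For small $\nu$, this is at most $\epsilon$. From now on, $q$ and $\Sigma$ refer to the modified function. It does not depend on $\eta$, and it is affine on a ball of some radius $r_j>0$ about $a_j$.

*The divergent trajectory.* The points $a_j$ and $a_{j+1}$ are joined in $\Sigma\cap\{\|u\|>2^{j-1}\}$. To see this, consider the part of $\gamma$ between them. Follow the graph in $Z_j$ to the last point of that part in $Z_j$, follow $\gamma$ until it first meets $Z_{j+1}$, and then follow the graph in $Z_{j+1}$.

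Perform these transfers in succession, as in Section B.3, with
$$\|\dot u\|+\|\ddot u\|\le\frac{\omega\min\{1,\eta\}}{j+1}$$
during the $j$th transfer. After it, rest at $a_{j+1}$ for a time to be chosen below. Then $q(u(t))\equiv0$ and $\|u(t)\|\to\infty$.

The disturbance (13) satisfies (14). Moreover, $\dot u$, $\ddot u$, $u-x$ and $\nabla q(u)+u$ all tend to zero. Hence $w_t,\dot w_t\to0$ and $\|z(t)\|\to\infty$.

*Nearby initial states.* Let $(\tilde u,\tilde x)$ be the difference between this solution and another solution of the plant and (5) with the same disturbance. Put $N^2=\|\tilde u\|^2+\frac\eta2\|\tilde x\|^2$. During the rest at $a_j$, as long as $N<r_j$, the terms $\nabla q$ cancel and
$$\tfrac d{dt}N^2=-\eta\big(\|\tilde u\|^2+\|\tilde x\|^2\big).$$
So $N$ decreases exponentially. During each transfer, Grönwall's inequality bounds the growth of $N$ by a factor that does not depend on the resting times.

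We can therefore choose $n_j>0$, independently of the resting times, with the following property. If $N\le n_j$ at the start of the $j$th transfer, then throughout that transfer and the following rest we have $N<\min\{1,r_{j+1}\}$, and $|q|\le\omega$ along the second solution. Now make the rest at $a_{j+1}$ long enough that $N\le n_{j+1}$ at its end.

By induction, every solution with $N(0)<n_0$ diverges and keeps $|q(u(t))|\le\omega$. Let the evaluation error at time $t$ be $q(u(t))$. All reported values then agree with $b_1$, so by Example 2 this solution is a trajectory of the least-squares loop. ∎
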